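# A Short Convergence Proof for the Mixed Simultaneous Iterative Algorithms for the Extended Multiple-Set Split Equality Common Fixed-Point Problem

Claude

*Autonomous unpublished manuscript*

Li, Zhou, and Che proved that two mixed simultaneous algorithms converge weakly to a solution of the extended multiple-set split equality common fixed-point problem. They assume that a solution exists, that the operators are Lipschitz and quasi-pseudocontractive with residual maps demiclosed at the origin, and that the convex constraint function has subgradients bounded on bounded sets. We give a short, self-contained proof of both theorems under the same assumptions. The argument rests on one descent inequality, written in terms of the residuals of the original operators. It treats parallel and cyclic updates together, and it allows the factor $1-\delta$ in the stepsize rule to be replaced by $2-\delta$. An example shows that the factor $2$ itself is not admissible.

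## 1. Introduction

In what follows, $H_1,H_2,H_3$ are real Hilbert spaces, $I$ is the identity, and $\operatorname{Fix}(T)$ is the fixed-point set of a mapping $T$. Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the split feasibility problem of Censor and Elfving [1] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

A version with several sets appears in [2], and a version with fixed-point sets in [3].

Moudafi [4] coupled two unknowns through bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. His split equality common fixed-point problem asks for

$$x\in\operatorname{Fix}(S),\quad y\in\operatorname{Fix}(T)\quad\text{with}\quad Ax=By. \tag{2}$$

Chang, Wang, and Qin [5] solved (2) for Lipschitz quasi-pseudocontractive mappings by replacing each such mapping $T$ with

$$U=(1-\xi)I+\xi T\big((1-\eta)I+\eta T\big). \tag{3}$$

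Zhao and Wang [6] treated two finite families of quasi-nonexpansive mappings, updating one unknown in parallel and the other cyclically. Li, Kao, and Che [7] required the common value $Ax=By$ to lie in a set $K\subset H_3$.

Li, Zhou, and Che [8] combined these features in the extended multiple-set split equality common fixed-point problem (EMSECFP), which asks for

$$x\in\bigcap_{i=1}^p\operatorname{Fix}(S_i),\quad y\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\quad\text{with}\quad Ax=By\in K. \tag{4}$$

Their main result [8, Theorem 8] and its mirror image [8, Theorem 9] are restated in Corollary 6 below. Their proof uses a lemma of [5] to pass from $S_i,T_j$ to the quasi-nonexpansive mappings (3). It then applies different lemmas to the parallel and cyclic updates, and finally transfers the conclusion back to $S_i,T_j$.

The closest general theory is that of Cegielski, Reich, and Zalas [9, 10]. They prove convergence by showing that regularity properties of quasi-nonexpansive operators survive convex combinations, products, and Landweber transforms. Xu and Cegielski [11] apply Landweber operators to the split equality problem in a product space. We know of no earlier simplification of the proof in [8] itself.

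In this paper, we prove the theorems of [8] without any transfer or preservation result. Two observations make this possible.

- One application of (3) decreases the squared distance to each fixed point of $T$ by at least a fixed multiple of $\|x-Tx\|^2$, and it moves $x$ by at most $\|x-Tx\|$. Both estimates pass to convex combinations, so the parallel and cyclic updates are a single case.
- The algorithms project the midpoint of $Ax_n$ and $By_n$. The two cross terms in the coupling step therefore add up to one term, whose sign is given by the projection inequality.

The ingredients are classical. The decrease estimate is due to Ishikawa [12]; we derive it by a short inner-product computation in the style of the extragradient method [13]. The coupling estimate adapts the usual one for the self-adaptive stepsize of López et al. [14], where the factor $2$ already occurs (see also [10]). The treatment of half-space relaxations follows Fukushima [15] and Yang [16]. Our condition on the weights is a form of intermittent control [17], and the last step of the proof is Opial's argument [18]. Our contribution is to combine these into a direct proof for (4). No result from these papers is assumed.

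## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $\Omega$ is the solution set of (4). The space $H_1\times H_2$ carries the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

We use three textbook facts about a real Hilbert space $H$. The function $\|\cdot\|^2$ is convex. Every bounded sequence has a weakly convergent subsequence. The projection $P_C$ onto a nonempty closed convex set $C$ satisfies

$$\langle x-P_Cx,\;P_Cx-q\rangle\ge0\qquad(x\in H,\ q\in C). \tag{5}$$

**Definition 1.** A mapping $T:H\to H$ with a fixed point is *quasi-pseudocontractive* if $\|Tx-q\|^2\le\|x-q\|^2+\|x-Tx\|^2$ whenever $x\in H$ and $q\in\operatorname{Fix}(T)$. Expanding the left side shows that this is equivalent to

$$\langle x-Tx,\;x-q\rangle\ge0. \tag{6}$$

**Definition 2.** The mapping $T-I$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $Tx_n-x_n\to0$ together imply $Tx=x$.

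We need only one lemma. Its first inequality is Ishikawa's [12]; see [19, Lemma 2.6] for the customary derivation.

**Lemma 3.** *Let $T:H\to H$ be $L$-Lipschitz and quasi-pseudocontractive, and define $U$ by (3) with $0<\xi<\eta<1/(1+\sqrt{1+L^2})$. Then $c:=\xi\eta(1-2\eta-\eta^2L^2)$ is positive, and for all $x\in H$ and $q\in\operatorname{Fix}(T)$,*

$$\|Ux-q\|^2\le\|x-q\|^2-c\|x-Tx\|^2,\qquad \|Ux-x\|\le\|x-Tx\|. \tag{7}$$

*Proof.* Squaring $\eta\sqrt{1+L^2}<1-\eta$ gives $2\eta+\eta^2L^2<1$. Hence $c>0$, $\xi<1/2$, and $\eta L<1$.

Put $e=x-Tx$, $y=x-\eta e$, and $d=x-Ty$. Then $Ux=x-\xi d$ and $\|d-e\|=\|Tx-Ty\|\le\eta L\|e\|$. Thus $\|Ux-x\|\le\xi(1+\eta L)\|e\|\le\|e\|$, which is the second inequality.

Applying (6) at $x$ and at $y$, where $y-Ty=d-\eta e$, we get

$$0\le\eta\langle e,x-q\rangle+\langle d-\eta e,\;x-q-\eta e\rangle=\langle d,x-q\rangle-\eta\langle d,e\rangle+\eta^2\|e\|^2 .$$

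Since $2\langle d,e\rangle=\|d\|^2+\|e\|^2-\|d-e\|^2$, it follows that

$$2\langle d,x-q\rangle\ge\eta\|d\|^2+\eta(1-2\eta-\eta^2L^2)\|e\|^2 .$$

Insert this into $\|Ux-q\|^2=\|x-q\|^2-2\xi\langle d,x-q\rangle+\xi^2\|d\|^2$ and use $\xi<\eta$. $\square$

## 3. Main Results

Our standing hypotheses are those of [8, Assumption 7].

**Assumption 4.**

(i) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, with adjoints $A^*$ and $B^*$.

(ii) $K=\{t\in H_3:h(t)\le0\}$ for a convex, everywhere subdifferentiable function $h:H_3\to\mathbb R$, and $\partial h$ is bounded on bounded sets.

(iii) The mappings $S_1,\dots,S_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$ are quasi-pseudocontractive and $L$-Lipschitz with $L\ge1$. Each $S_i-I$ and each $T_j-I$ is demiclosed at the origin.

(iv) $U_i$ and $V_j$ are obtained from $S_i$ and $T_j$ by (3), with $0<\xi<\eta<1/(1+\sqrt{1+L^2})$.

We also set $U_0=I$ and $V_0=I$. A cyclic update is a convex combination in which some weights vanish, so one statement covers both algorithms of [8].

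**Theorem 5.** *Suppose that Assumption 4 holds and $\Omega\ne\emptyset$. For each $n\ge 0$, let $\alpha_n^i,\beta_n^j\ge0$ satisfy $\sum_{i=0}^p\alpha_n^i=\sum_{j=0}^r\beta_n^j=1$. Starting from any $(x_0,y_0)\in H_1\times H_2$, define*

$$
\begin{aligned}
m_n&=\tfrac12(Ax_n+By_n), & \varsigma_n&\in\partial h(m_n),\\
K_n&=\{t\in H_3:h(m_n)+\langle\varsigma_n,t-m_n\rangle\le0\}, & \omega_n&=P_{K_n}m_n,\\
u_n&=x_n-\gamma_nA^*(Ax_n-\omega_n), & x_{n+1}&=\sum_{i=0}^p\alpha_n^iU_iu_n,\\
v_n&=y_n-\gamma_nB^*(By_n-\omega_n), & y_{n+1}&=\sum_{j=0}^r\beta_n^jV_jv_n.
\end{aligned}\tag{8}
$$

*Write*

$$a_n=Ax_n-\omega_n,\quad b_n=By_n-\omega_n,\quad \rho_n=\|a_n\|^2+\|b_n\|^2,\quad g_n=(A^*a_n,B^*b_n).$$

*Assume that there are $\delta\in(0,1)$, $\varepsilon>0$, and an integer $N\ge0$ such that:*

*(C1) $\gamma_n\ge\delta$ and $\gamma_n\|g_n\|^2\le(2-\delta)\rho_n$ for all $n$.*

*(C2) For each $i\ge1$ and all large $n$, some $l\in\{n,\dots,n+N\}$ has $\alpha_l^i\ge\varepsilon$. The same holds for the weights $\beta_l^j$ with $j\ge1$.*

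*Then there is $(\tilde x,\tilde y)\in\Omega$ such that $(x_n,y_n)\rightharpoonup(\tilde x,\tilde y)$, $(u_n,v_n)\rightharpoonup(\tilde x,\tilde y)$, and $\omega_n\rightharpoonup A\tilde x=B\tilde y$.*

*Proof.* Put $z_n=(x_n,y_n)$, $\hat z_n=(u_n,v_n)=z_n-\gamma_ng_n$, and

$$E_n=\sum_{i=1}^p\alpha_n^i\|u_n-S_iu_n\|^2+\sum_{j=1}^r\beta_n^j\|v_n-T_jv_n\|^2 .$$

We first prove the descent inequality. Take any $z^*=(x^*,y^*)\in\Omega$ and put $\omega^*=Ax^*=By^*$. The subgradient inequality gives $K\subset K_n$, so the closed convex set $K_n$ contains $\omega^*$. Since $a_n+b_n=2(m_n-\omega_n)$, inequality (5) yields

$$
\begin{aligned}
\langle g_n,z_n-z^*\rangle&=\langle a_n,\;a_n+\omega_n-\omega^*\rangle+\langle b_n,\;b_n+\omega_n-\omega^*\rangle\\
&=\rho_n+2\langle m_n-\omega_n,\;\omega_n-\omega^*\rangle\ \ge\ \rho_n .
\end{aligned}\tag{9}
$$

Apply the convexity of $\|\cdot\|^2$ and the first inequality of (7) in each coordinate, then (9), then (C1):

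$$
\begin{aligned}
\|z_{n+1}-z^*\|^2&\le\|\hat z_n-z^*\|^2-cE_n\\
&\le\|z_n-z^*\|^2-2\gamma_n\rho_n+\gamma_n^2\|g_n\|^2-cE_n\\
&\le\|z_n-z^*\|^2-\delta\gamma_n\rho_n-cE_n .
\end{aligned}\tag{10}
$$

Hence $\|z_n-z^*\|$ converges, $\{z_n\}$ is bounded, $\gamma_n\rho_n\to0$, and $E_n\to0$. As $\gamma_n\ge\delta$, we also have $a_n\to0$ and $b_n\to0$. By (C1), convexity, and the second inequality of (7),

$$\|\hat z_n-z_n\|^2\le2\gamma_n\rho_n\to0,\qquad\|z_{n+1}-\hat z_n\|^2\le E_n\to0. \tag{11}$$

Next we show that every weak cluster point of $\{z_n\}$ lies in $\Omega$. Let $z_{n_k}\rightharpoonup(\tilde x,\tilde y)$ and fix $i\ge1$. For large $k$, choose $l_k\in\{n_k,\dots,n_k+N\}$ with $\alpha_{l_k}^i\ge\varepsilon$. By (11), $u_{l_k}-x_{n_k}\to0$, so $u_{l_k}\rightharpoonup\tilde x$. Moreover, $\varepsilon\|u_{l_k}-S_iu_{l_k}\|^2\le E_{l_k}\to0$. Demiclosedness gives $S_i\tilde x=\tilde x$. The same argument gives $T_j\tilde y=\tilde y$ for each $j\ge1$.

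Since $a_n,b_n\to0$, the sequence $\omega_{n_k}$ converges weakly to both $A\tilde x$ and $B\tilde y$. Thus $A\tilde x=B\tilde y=:\tilde\omega$, and $m_{n_k}\rightharpoonup\tilde\omega$. Pick $\varsigma\in\partial h(\tilde\omega)$. The subgradient inequality and $\omega_n\in K_n$ give

$$h(\tilde\omega)\le h(m_n)+\langle\varsigma,\tilde\omega-m_n\rangle\le\tfrac12\langle\varsigma_n,a_n+b_n\rangle+\langle\varsigma,\tilde\omega-m_n\rangle. \tag{12}$$

The sequence $\{\varsigma_n\}$ is bounded because $\{m_n\}$ is, so the right side tends to $0$ along $n_k$. Therefore $\tilde\omega\in K$ and $(\tilde x,\tilde y)\in\Omega$.

Finally, let $z$ and $z'$ be weak cluster points of $\{z_n\}$. Both lie in $\Omega$, so

$$2\langle z_n,z-z'\rangle=\|z_n-z'\|^2-\|z_n-z\|^2+\|z\|^2-\|z'\|^2$$

converges. Taking the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{z_n\}$ therefore converges weakly to a point $(\tilde x,\tilde y)\in\Omega$. By (11), $\hat z_n$ has the same weak limit, and $\omega_n=Ax_n-a_n\rightharpoonup A\tilde x=B\tilde y$. $\square$

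The two theorems of Li, Zhou, and Che correspond to particular choices of weights.

**Corollary 6** ([8, Theorems 8 and 9]). *Suppose that Assumption 4 holds, $\Omega\ne\emptyset$, $\delta\in(0,1)$, and $\sigma\in(0,1/2)$. In (8), take*

$$\gamma_n\in\left(\delta,\ (1-\delta)\frac{\|Ax_n-\omega_n\|^2+\|By_n-\omega_n\|^2}{\|A^*(Ax_n-\omega_n)\|^2+\|B^*(By_n-\omega_n)\|^2}\right), \tag{13}$$

*and use one of the following two updates, in which the sums are convex combinations.*

*(a) With $\liminf_n\alpha_n^i>0$ for $1\le i\le p$, $\beta_n\in(\sigma,1-\sigma)$, and $j(n)=(n\bmod r)+1$:*

$$x_{n+1}=\sum_{i=0}^p\alpha_n^iU_iu_n,\qquad y_{n+1}=\beta_nv_n+(1-\beta_n)V_{j(n)}v_n .$$

*(b) With $\alpha_n\in(\sigma,1-\sigma)$, $i(n)=(n\bmod p)+1$, and $\liminf_n\beta_n^0\beta_n^j>0$ for $1\le j\le r$:*

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)U_{i(n)}u_n,\qquad y_{n+1}=\sum_{j=0}^r\beta_n^jV_jv_n .$$

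*Then all the conclusions of Theorem 5 hold.*

*Proof.* The quotient in (13) is $\rho_n/\|g_n\|^2$, so (13) implies (C1). If $g_n=0$, the quotient is undefined, but then $(u_n,v_n)=(x_n,y_n)$ for every $\gamma_n$, and we may take $\gamma_n=\delta$.

In case (a), set $\beta_n^0=\beta_n$, $\beta_n^{j(n)}=1-\beta_n>\sigma$, and all other $\beta_n^j=0$. Any $r$ consecutive values of $j(n)$ exhaust $\{1,\dots,r\}$, so (C2) holds with $N=r-1$ and a small $\varepsilon$. Case (b) is symmetric, because $\beta_n^j\ge\beta_n^0\beta_n^j$. $\square$

**Remark 7.** The following parts of the proof in [8] are no longer needed.

(i) *The passage to auxiliary operators* [8, Lemma 4]. Since $E_n$ consists of the residuals of $S_i$ and $T_j$, the demiclosedness hypothesis applies as it stands. We never determine $\operatorname{Fix}(U_i)$ or show that $U_i-I$ is demiclosed. A proof through [9, 10] would need these facts as well, together with the preservation theorems of those papers.

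(ii) *The refined convexity inequalities* [8, Lemmas 5 and 6]. They extract a decrease from averaging with the identity. Here the decrease comes from (7), so ordinary convexity suffices and the weights $\alpha_n^0,\beta_n^0$ may vanish.

(iii) *The separate estimates for the two unknowns* [8, (22)–(45)]. They are replaced by (9)–(11). Moreover, (11) uses only the product $\gamma_n\rho_n$, so it requires no upper bound on $\{\gamma_n\}$.

## 4. Numerical Example

In the following example the iterates can be computed exactly. It shows that the constant $2$ in (C1) is optimal.

**Example 8.** Take $H_1=H_2=H_3=\mathbb R$, $p=r=1$, $A=B=S_1=T_1=I$, and $h\equiv-1$. Then $U_1=V_1=I$, $K_n=\mathbb R$, $\omega_n=(x_n+y_n)/2$, and $\|g_n\|^2=\rho_n$. With a constant stepsize $\gamma>0$, scheme (8) gives, for $n\ge1$,

$$x_n+y_n=x_0+y_0,\qquad x_n-y_n=(1-\gamma)^n(x_0-y_0).$$

If $x_0\ne y_0$, the iterates converge exactly when $0<\gamma<2$. These are precisely the constant stepsizes that satisfy (C1) for some $\delta$, whereas (13) admits only $0<\gamma<1$. For $\gamma=2$, the two coordinates are exchanged at every step.
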